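# Long-Context Linear Systems: Learning the Representation Without the Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear autoregressions in dimension $d$ whose $p$ lag matrices all read the state through the same $r$-dimensional representation. Existing guarantees recover this representation by estimating the whole system, which takes order $dp$ observations for fixed $r$. We show that the representation alone becomes learnable at $d\sqrt p$ observations, provided the data span a polylogarithmic number of context windows. For well-conditioned systems and $n$ observations, the minimax squared subspace error is $rd/n+rpd^2/n^2$ up to logarithms, and it is attained in polynomial time. A corrected least squares estimator achieves the square-root dependence without any mixing assumption. Between the two thresholds, no estimator of the dynamics is asymptotically better than zero in the worst case, and norm-constrained least squares can return a direction orthogonal to the representation.

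## 1 Introduction

Autoregressive models are often trained for the representation they produce rather than for their predictions. The simplest model with both a long context and a representation is

$$x_t=\sum_{k=1}^pA_kx_{t-k}+\xi_t,\qquad A_k=B_kP,\tag{1}$$

where $x_t\in\mathbb R^d$, $B_k\in\mathbb R^{d\times r}$, and $P\in\mathbb R^{r\times d}$ has orthonormal rows. The *representation* $P$ selects the features of the past that matter. The *heads* $B_k$ describe how they act.

Yüksel, Even and Flammarion (2025) single out this structure in their Assumption 3.4 and treat it as a case of low-rank lags. From $N$ trajectories of length $T$, with $n=NT$, they estimate the lag matrices at the rate $rdp/n$. This is a parameter count, and almost all the parameters belong to the heads. The size of $P$ does not grow with the context. We therefore ask: *how much does a long context cost if only the representation is wanted?*

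We answer this question in three parts.

**(i)** A corrected least squares estimator learns the representation at the rate $(rd\sqrt p+r^2p)/n$. It needs no eigengap, and the conditioning of the system enters only through a logarithm.

**(ii)** For well-conditioned systems, a polynomial-time estimator has squared subspace error $rd/n+rpd^2/n^2$ up to logarithms. One trajectory suffices, even when the sample covariance of the context is singular.

**(iii)** We prove lower bounds that match (ii), and match (i) when $p\le d^2/r^2$. The dynamics remain unlearnable while $n\ll dp$.

## 2 Related works

Model (1) is the autoregressive index model of Reinsel (1983). Its high-dimensional theory (Wang et al., 2022; Huang et al., 2023) bounds the error of the whole coefficient array, and gains efficiency from further structure on the responses or the lags. Rates without mixing go back to Simchowitz et al. (2018) for $p=1$, and Yüksel et al. (2025) extend them to long contexts. We know of no earlier guarantee for $P$ in a regime where the coefficients cannot be estimated.

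The closest phenomenon occurs with independent data. One singular subspace of a noisy rectangular matrix can be estimable when the other is not (Cai and Zhang, 2018). In multi-task regression, Niu et al. (2024) obtain a two-term optimal rate by multiplying independent replicas, a device also found in Kong et al. (2020). They assume that the cross-covariances lie in the shared subspace. Cai, Chakraborty and Kpotufe (2026) give further sharp rates and leave dependent tasks open. Lags are not independent tasks: they share one response, which is fed back as a covariate. Section 5 shows that the replica estimator is inconsistent for (1).

We borrow the replica idea, the estimation of an inverse covariance through polynomials (Kong and Valiant, 2018), inverse autocovariances (Cleveland, 1972), and a degrees-of-freedom correction in the manner of Mallows (1973).

## 3 Problem setting

Let $\mathcal O_s$ be the set of $s\times d$ matrices with orthonormal rows. For $V\in\mathcal O_s$, the rows of $V_\perp$ complete those of $V$ to an orthonormal basis. The symbol $\int$ denotes the average over the unit circle. For a matrix function $U$ on the circle, $\|U\|_2^2=\int\|U\|_F^2$ and $\|U\|_\infty=\sup\|U\|_{\rm op}$. The positive constants $c,C$ may change between lines.

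### 3.1 Data generation process

We observe $N$ independent trajectories of (1), of length $T\ge2p$, with $x_t=0$ for $t\le0$. The noise coordinates are independent and centered, with a known variance normalized to one. They are Gaussian unless stated otherwise. The integers $p$ and $r$ are known.

Following Yüksel et al. (2025), let $M_A\in\mathbb R^{Td\times Td}$ have block $(i,j)$ equal to $A_{i-j}$ for $1\le i-j\le p$, and zero otherwise. Let $\kappa$ be the condition number of $L=(I-M_A)^{-1}$.

**Assumption 3.1.** $\|M_A\|_{\rm op}\le D$ for a known $D\ge1$.

Set $W=\sum_kA_k^\top A_k$. We evaluate $V\in\mathcal O_r$ by

$$\mathcal R(V)=\sum_k\|A_kV_\perp^\top\|_F^2,\qquad {\rm dist}(V)=\|PV_\perp^\top\|_F .$$

Thus $\mathcal R(V)$ is the smallest squared parameter error of any system with representation $V$, and ${\rm dist}$ is the usual $\sin\Theta$ distance. They satisfy $\mathcal R(V)\ge\lambda_r(W)\,{\rm dist}(V)^2$.

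The fast rate needs a stronger assumption. Put $a(z)=I-\sum_kA_kz^k$.

**Assumption 3.2.** For a known $K\ge2$, we have $\|a(z)\|_{\rm op},\|a(z)^{-1}\|_{\rm op}\le K$ on $|z|\le1$, and $W\succeq K^{-1}P^\top P$. The noise coordinates need not be Gaussian, but have sub-Gaussian norm at most $K$.

### 3.2 Corrected least squares

Let $Y$ have rows $x_t^\top$, for $p<t\le T$ and all trajectories. Let $Z_V$ have the corresponding rows $((Vx_{t-1})^\top,\dots,(Vx_{t-p})^\top)$. With $\tau=D^{-2}$ and $\Pi_V=Z_V(Z_V^\top Z_V+\tau I)^{-1}Z_V^\top$, define

$$\hat P\in\operatorname*{argmin}_{V\in\mathcal O_r}J(V),\qquad J(V)=\min_G\big\{\|Y-Z_VG\|_F^2+\tau\|G\|_F^2\big\}+d\operatorname{tr}\Pi_V.\tag{2}$$

The ridge is small, so the head $G$ is free to overfit. The last term adds back the amount of noise it is expected to fit.

### 3.3 A spectral iteration

Under Assumption 3.2, let $f=(a^*a)^{-1}$ be the spectral density. For $V\in\mathcal O_s$, put $R=V^\top(VfV^\top)^{-1}V$ and

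$$\Theta(V)=\int(I-f+Rf^2)^2RV^\top-V^\top .\tag{3}$$

Lemma D.2 shows that $\Theta(V)=WV^\top$ up to an error quadratic in $PV_\perp^\top$. Only an $s\times s$ matrix is inverted in (3).

Let $\ell=\ln(nd)$. With constants depending only on $K$, set

$$s=\min\{d,\lceil C_1r\rceil\},\quad h=\lceil C_2\ell\rceil,\quad q=\lceil C_3p\ell^2\rceil,\quad H=\lceil\log_2n\rceil,\quad \eta=\frac1{2K^2}.$$

Cut the trajectories into blocks of length $4q$, listed trajectory by trajectory in time order. Group consecutive blocks into $2+H(3h+1)$ equal batches, discarding leftovers. For a batch, let $\mathcal T$ be the set of positions in the third quarters of its blocks, let $m=|\mathcal T|$, and define

$$\hat f(z)=\sum_{|k|\le q}\frac{z^k}m\sum_{t\in\mathcal T}x_{t+k}x_t^\top .\tag{4}$$

The estimator uses the batches in order.

1. Let the rows of $V_0$ be the top $s$ eigenvectors of the symmetric part of $\int(\hat f_1-I)^*(\hat f_2-I)$.
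2. For $i=1,\dots,H$, let the rows of $V_i$ be the top $r$ left singular vectors of $\hat\Theta(V_{i-1})$. Return $\hat P=V_H$.

To form $\hat\Theta(V)$, replace $R$ in (3) by $\eta V^\top\sum_{j=0}^{h-1}(I-\eta VfV^\top)^jV$. Expand into products, keeping each $I-\eta VfV^\top$ as one factor. A product contains at most $3h+1$ occurrences of $f$. Replace these by estimates (4) from distinct batches of the current round. All integrands are trigonometric polynomials of degree $O(qh)$, so the procedure runs in polynomial time.

## 4 Learning the representation

Our first result needs neither mixing nor an eigengap.

**Theorem 4.1.** *Let Assumption 3.1 hold and $0<\delta<1$. With probability at least $1-\delta$, the estimator (2) satisfies*

$$\mathcal R(\hat P)\le CD^2\,\frac{rd\sqrt p+r^2p}{n}\,\ln\frac{2\kappa Dnd}{\delta},$$

*where $C$ is universal.*

Applying a singular value decomposition to the estimator in Theorem 4.2 of Yüksel et al. (2025) gives $\mathcal R=\tilde O(D^2rdp/n)$. Theorem 4.1 improves this by a factor of order $\min\{\sqrt p,d/r\}$. Like their bound, it covers marginally stable systems, for which $\kappa$ is polynomial in $T$.

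**Fast rate.** For well-conditioned systems, the term $d\sqrt p/n$ enters squared.

**Theorem 4.2.** *Let Assumption 3.2 hold. There is a constant $C$, depending only on $K$, such that if $T\ge Cp\ell^2$ and $n\ge Cpr\ell^4$, then the estimator of Section 3.3 satisfies, with probability at least $9/10$,*

$$\min\{1,{\rm dist}(\hat P)^2\}\le C\ell^8\Big(\frac{rd}n+\frac{rpd^2}{n^2}\Big).$$

The first term is the parameter count of $P$. The second is the cost of the unknown heads. For example, take $r=1$ and $p=d^2$. One trajectory that is only a polylogarithmic factor longer than the context then determines the representation, although the model has $d^3$ parameters.

**Lower bounds.** Let $\mathcal H_\lambda$ be the set of systems (1) with $\|I-a\|_\infty\le1/2$ and $W\succeq\lambda P^\top P$. They satisfy Assumption 3.1 with $D=1$, and have $\kappa\le3$.

**Theorem 4.3.** *There are universal constants $c,C,\lambda_0>0$ such that the following hold whenever $d\ge C(r+\ln p)$ and $0<\lambda\le\lambda_0$.*

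*(i) For every estimator $\hat P$, there is a system in $\mathcal H_\lambda$ under which, with probability at least $1/2$,*

$${\rm dist}(\hat P)^2\ge c\min\Big\{r,\ \frac{rd}{n\lambda}+\frac{rpd^2}{n^2\lambda^2}\Big\}.$$

*(ii) For every estimator $\hat A$, even one that is given $P$,*

$$\sup_{\mathcal H_\lambda}\frac{\mathbb E\sum_k\|\hat A_k-A_k\|_F^2}{\sum_k\|A_k\|_F^2}\ge1-\frac n{pd}-e^{-cd}.$$

First, the choice $\lambda=\lambda_0$ shows that Theorem 4.2 is minimax optimal up to logarithms for every $K\ge1/\lambda_0$. Second, the choice $\lambda=\min\{\lambda_0,d\sqrt p/n\}$ gives $\mathcal R(\hat P)\ge cr\min\{1,d\sqrt p/n\}$. So the term $rd\sqrt p/n$ in Theorem 4.1 is necessary. Third, the estimator $\hat A=0$ has ratio one in (ii), and nothing does asymptotically better when $d\to\infty$ and $n=o(pd)$.

**Constrained least squares.** Yüksel et al. (2025) minimize the square loss subject to $\|M_A\|_{\rm op}\le D$. Adding the shared structure to that program does not give our rate.

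**Proposition 4.1.** *Let $N=r=1$, $p=d$ and $T=\lceil d^\gamma\rceil$ with $3/2<\gamma<2$. Let $A_1=e_2e_1^\top$ and $A_k=0$ for $k>1$, so that $P=e_1^\top$. Minimize the square loss over systems $(g_kv^\top)_{k\le p}$ with $\|v\|=1$ that satisfy Assumption 3.1 with $D=1$. As $d\to\infty$, every minimizer satisfies $|\langle\hat v,e_2\rangle|\to1$ in probability.*

On the same data, the estimator (2) is consistent by Theorem 4.1.

## 5 Discussion

**Reading and writing.** Yüksel et al. (2025) note that a shared *column* space of the $A_k$ is easy to learn. Indeed, it contains the range of $\int f-I$, and $\int f$ is the covariance of one state. The shared *row* space is instead the range of $\int f^{-1}-I=W$. Our results show that this inversion costs a factor $\sqrt p$ in sample size.

**Why cross-covariances are not enough.** Treating lags as tasks leads to the top eigenspace of $\sum_{k=1}^p\Gamma_k^\top\Gamma_k$, where the $\Gamma_k$ are the stationary autocovariances. Already for $p=1$, the matrix $\Gamma_1=A_1\Gamma_0$ has the row space of $P\Gamma_0$. For $A_1=\frac14(e_1+e_2)e_1^\top$, this differs from the row space of $P$. The usual correction inverts the sample covariance of the context, which is singular when $n<pd$. Formula (3) avoids that inversion.

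**Why the norm constraint hurts.** When $n\ll pd$, most of the decrease in training loss comes from fitting noise. A bounded head fits more noise from a feature of larger variance, so the constraint favors directions that the system writes to. A free head fits nearly the same amount of noise from every feature. Only the fluctuations of that amount affect (2).

**Shorter contexts.** Truncating the context is no general substitute. In the systems of Appendix E, suppose that $B_k=0$ for $k\le p'$. Then the law of any $p'+1$ consecutive states does not depend on $P$. Neither does the population loss of a model with context $p'$.

## 6 Conclusion

The representation of a long-context linear system can be learned well before its dynamics, and the context length enters through its square root.

Several questions remain. Is the term $r^2p$ in Theorem 4.1 necessary? Does the fast rate hold for marginally stable systems? Our constants in Theorem 4.2 depend on $K$, and its logarithms are not optimized. Finally, both estimators use the noise covariance, and the rate when it is unknown is open.

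## Organization of the appendix

Appendix A sketches the upper bounds, and Appendix B collects standard tools. Appendices C, D and E prove Theorems 4.1, 4.2 and 4.3. Appendix F proves Proposition 4.1.

## A Sketch of proof

For a fixed $V$, the regressors $Z_V$ depend on at most $2r$ coordinates of the noise. These contribute $\tilde O(r^2p)$ to $J(V)$. The other coordinates are independent of $Z_V$. They produce an overfit of order $prd$, but its fluctuations are only $\sqrt{prd}$. A union bound over the $rd$ parameters of $V$ turns these fluctuations into $rd\sqrt p$.

For the fast rate, we invert $f$ blockwise along $V$. The large block, a Schur complement, equals the identity when $V=P$, so we can linearize its inverse. This gives (3). Every product in (3) has at most two matrix indices of size $d$, which keeps its variance quadratic in $d$.

## B Preliminary tools

Let $\zeta$ have independent centered coordinates with unit variance and bounded sub-Gaussian norm.

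**Hanson–Wright inequality** (Rudelson and Vershynin, 2013). With probability at least $1-2e^{-u}$,
$$|\zeta^\top Q\zeta-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt u+\|Q\|_{\rm op}u).$$
In particular, ${\rm Var}(\zeta^\top Q\zeta)\le C\|Q\|_F^2$.

**Matrix series.** If the $n_1\times n_2$ matrix $X$ is linear in $\zeta$, then
$$\mathbb E\|X\|_{\rm op}^2\le C\ln(n_1+n_2)\max\{\|\mathbb EXX^\top\|_{\rm op},\|\mathbb EX^\top X\|_{\rm op}\}.$$
This follows from the master tail bound of Tropp (2012), since $\mathbb Ee^{\zeta_jQ}\preceq e^{CQ^2}$ for symmetric $Q$.

**Gaussian concentration.** A $b$-Lipschitz function of a standard Gaussian vector has variance at most $b^2$. It lies within $b\sqrt{2u}$ of its mean with probability at least $1-2e^{-u}$.

**Self-normalized bound** (the mixture method, as in Abbasi-Yadkori et al., 2011). Suppose the rows of $Z$ are predictable and those of $E$ are conditionally $\mathcal N(0,I_s)$. With probability at least $1-e^{-u}$,
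$$\|(Z^\top Z+\tau I)^{-1/2}Z^\top E\|_F^2\le s\ln\det(I+Z^\top Z/\tau)+2u .$$
Indeed, $\exp(\langle ZG,E\rangle-\frac12\|ZG\|_F^2)$ has mean one. Integrate over $G$ with i.i.d. $\mathcal N(0,1/\tau)$ entries and apply Markov's inequality.

**Discretization.** The operator norm of a real $d\times d$ matrix is at most twice the maximum of its bilinear form over a fixed net of $9^d$ unit vectors. For symmetric matrices, the absolute value of the quadratic form suffices. Bernstein's inequality states that $\|U'\|_\infty\le q\|U\|_\infty$ for a trigonometric polynomial of degree $q$. Hence its maximum norm over $M$ equispaced points is at least $(1-\pi q/M)\|U\|_\infty$.

## C Proof of Theorem 4.1

Write $Y=S+E$, where $E$ has rows $\xi_t^\top$. Then $S=Z_PG^\star$ with $\|G^\star\|_F^2=\operatorname{tr}W$. The first block column of $M_A$ contains every $A_k$, so $\|W\|_{\rm op}\le D^2$ and $\tau\|G^\star\|_F^2\le r$. Define

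$$\alpha_V^2=\operatorname{tr}S^\top(I-\Pi_V)S=\min_G\{\|S-Z_VG\|_F^2+\tau\|G\|_F^2\}.$$

In particular, $\alpha_P^2\le r$.

Let $\mathcal E$ be the event that the squared norms of all observed states sum to at most $\Lambda=2\kappa^2nd/\delta$. Since $\det L=1$, we have $\|L\|_{\rm op}\le\kappa$, and Markov's inequality gives $\mathbb P(\mathcal E)\ge1-\delta/2$. Write $\ell_\delta=\ln(2\kappa Dnd/\delta)$.

**Lemma C.1.** *Fix $V\in\mathcal O_r$ and $u\ge1$. On $\mathcal E$, outside an event of probability $5e^{-u}$,*
$$\big|J(V)-\|E\|_F^2-\alpha_V^2\big|\le\tfrac12\alpha_V^2+C\big(\sqrt{prdu}+pr^2\ell_\delta+u\big).$$

*Proof.* Expanding $J(V)=\operatorname{tr}Y^\top(I-\Pi_V)Y+d\operatorname{tr}\Pi_V$ gives

$$J(V)-\|E\|_F^2-\alpha_V^2=2\langle(I-\Pi_V)S,E\rangle-\big(\operatorname{tr}E^\top\Pi_VE-d\operatorname{tr}\Pi_V\big).\tag{5}$$

Let $U\in\mathcal O_s$, with $s\le2r$, span the rows of $V$ and $P$. Put $E_1=EU^\top$ and $E_2=EU_\perp^\top$. The process $Ux_t$ obeys a closed recursion driven by $U\xi_t$. Hence $E_2$ is independent of $(Z_U,Z_V,S)$.

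We first treat $E_1$. By the self-normalized bound, on $\mathcal E$ and outside probability $e^{-u}$,

$$b:=\operatorname{tr}E_1^\top\Pi_UE_1\le4pr^2\ln(1+D^2p\Lambda)+2u.\tag{6}$$

We have $Z_V=Z_UO_V$ and $Z_P=Z_UO_P$, where $O_V$ and $O_P$ have orthonormal columns. Since $\Pi_V=I-\tau(Z_VZ_V^\top+\tau I)^{-1}$, it follows that $\Pi_V\preceq\Pi_U$. Thus $0\le\operatorname{tr}E_1^\top\Pi_VE_1\le b$.

If $G_V$ attains $\alpha_V^2$, then $(I-\Pi_V)S=Z_UG$ with $G=O_PG^\star-O_VG_V$. This matrix satisfies $\|Z_UG\|_F^2+\tau\|G\|_F^2\le2\alpha_V^2+2r$. By Cauchy–Schwarz,
$$|\langle(I-\Pi_V)SU^\top,E_1\rangle|\le\sqrt{(2\alpha_V^2+2r)\,b}.$$

For $E_2$, condition on the process $U\xi$. The variable $\langle(I-\Pi_V)SU_\perp^\top,E_2\rangle$ is centered Gaussian with variance at most $\alpha_V^2$. Its absolute value is therefore at most $\alpha_V\sqrt{2u}$ outside probability $2e^{-u}$. Since $0\preceq\Pi_V\preceq I$ and $\Pi_V$ has rank at most $pr$, Hanson–Wright gives, outside probability $2e^{-u}$,
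$$|\operatorname{tr}E_2^\top\Pi_VE_2-(d-s)\operatorname{tr}\Pi_V|\le C(\sqrt{prdu}+u).$$

Finally, $s\operatorname{tr}\Pi_V\le2pr^2$. Insert these bounds in (5) and apply Young's inequality. ∎

The matrices $Z_V$ need not be uniformly well conditioned when $n\ll pd$. The next lemma does not require them to be.

**Lemma C.2.** *Fix $V\in\mathcal O_r$ and $u\ge1$. With probability at least $1-2e^{-u}$,*
$$n\mathcal R(V)\le CD^2(\alpha_V^2+pr^2+u).$$

*Proof.* Each trajectory has covariance $LL^\top\succeq(1+D)^{-2}I$. We may therefore realize the data as $x=y+g/(1+D)$, where $g$ is standard Gaussian and independent of $y$.

Condition on $y$ and on all $Vg_t$. This fixes $Z_V$ and the orthogonal projector $\bar\Pi$ onto its column space. The vectors $g'_t=V_\perp g_t$ remain standard Gaussian. We have $(1+D)S=S_0+\mathcal Mg'$, where $S_0$ is fixed and row $t$ of $\mathcal Mg'$ is $\sum_kA_kV_\perp^\top g'_{t-k}$. Moreover,
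$$\|\mathcal M\|_{\rm op}\le D,\qquad \mathbb E\|\mathcal Mg'\|_F^2=N(T-p)\mathcal R(V)\ge\tfrac n2\mathcal R(V).$$

Let $w$ be a unit vector indexed by the rows of $S$, extended by zero. With the sum over $t$ running over all trajectories,
$$\mathbb E\|w^\top\mathcal Mg'\|^2=\sum_t\Big\|\sum_kw_{t+k}A_kV_\perp^\top\Big\|_F^2\le\sum_{j=1}^r\sum_t\Big\|\sum_kA_k\,w_{t+k}P^\top e_j\Big\|^2\le rD^2 .$$
The last step applies $M_A$ to the time reversal of $(w_tP^\top e_j)_t$. Summing over an orthonormal basis of the range of $\bar\Pi$ gives $\mathbb E\|\bar\Pi\mathcal Mg'\|_F^2\le pr^2D^2$.

The function $\varphi=(1+D)\|(I-\bar\Pi)S\|_F$ is $D$-Lipschitz in $g'$, and $\mathbb E\varphi^2\ge\frac n2\mathcal R(V)-pr^2D^2$. Gaussian concentration yields
$$\varphi\ge\sqrt{n\mathcal R(V)/2}-D(r\sqrt p+1+\sqrt{2u})$$
with the stated probability. It remains to note that $\varphi\le2D\alpha_V$. ∎

*Proof of Theorem 4.1.* Let $\epsilon=1/(4D^2p\Lambda^2)$. On $\mathcal E$, if $\|V-V'\|_F\le\epsilon$, then
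$$\|\Pi_V-\Pi_{V'}\|_{\rm op}\le\tau^{-1}\|Z_VZ_V^\top-Z_{V'}Z_{V'}^\top\|_{\rm op}\le2D^2p\Lambda\epsilon.$$
Consequently $|J(V)-J(V')|\le1$. Also $n|\mathcal R(V)-\mathcal R(V')|\le2nrD^2\epsilon\le1$.

Take an $\epsilon$-net of $\mathcal O_r$ with at most $(3\sqrt r/\epsilon)^{rd}$ elements, and add $P$. Set $u=Crd\ell_\delta$. With probability at least $1-\delta$, the event $\mathcal E$ holds and both lemmas hold at every point of the net.

Let $V$ be the net point closest to $\hat P$. Then $J(V)\le J(P)+1$. Lemma C.1, applied at $V$ and at $P$, gives $\alpha_V^2\le C(rd\sqrt p+r^2p)\ell_\delta$. Lemma C.2 completes the proof. ∎

## D Proof of Theorem 4.2

Constants in this appendix may depend on $K$. Set $\varepsilon^2=rd/n+rpd^2/n^2$. We may assume that $\ell^4\varepsilon$ is below any prescribed constant, since otherwise the claim is trivial. The conditions on $T$ and $n$ ensure that the batches are nonempty and that $m\ge cn/\ell^2\ge d$.

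### D.1 Population identities

**Lemma D.1.** *The matrix $W_0=\int(f-I)^2$ satisfies $W_0\succeq K^{-3}P^\top P$ and $\operatorname{tr}W_0\le2rK^4$.*

*Proof.* Write $f-I=a^{-1}[(a^{-*}-I)+(I-a)]$. The first term in the bracket contains only negative powers of $z$, and the second only positive powers. By Parseval,
$$\int\|(f-I)u\|^2\ge K^{-2}\int\|(I-a)u\|^2=K^{-2}u^\top Wu .$$
Each term in the bracket has rank at most $r$, and $\|f-I\|_{\rm op}\le K^2$. This bounds the trace. ∎

**Lemma D.2.** *For every $V$ with orthonormal rows, in both the operator and the Frobenius norm,*
$$\|\Theta(V)-WV^\top\|\le C\|PV_\perp^\top\|_{\rm op}\|PV_\perp^\top\|.$$

*Proof.* Let $Q=V_\perp(I-fR)$ and let $\Sigma=V_\perp(f-fRf)V_\perp^\top$ be the Schur complement. Block inversion gives
$$f^{-1}=R+Q^*\Sigma^{-1}Q,\qquad\Sigma^{-1}=V_\perp a^*aV_\perp^\top .$$
Define $\Psi=R+Q^*(2I-\Sigma)Q$. Since $V(I-fR)=0$,
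$$\Psi=R+2(I-Rf)(I-fR)-(I-Rf)f(I-Rf)(I-fR).$$
Using $(I-Rf)V^\top=0$, we obtain $\Psi V^\top=(I-(I-Rf)f)^2RV^\top$. Hence $\Theta(V)=(\int\Psi-I)V^\top$.

On the other hand, $\int f^{-1}=\int a^*a=I+W$, and
$$f^{-1}-\Psi=Q^*(\Sigma^{-1}-I)\,\Sigma\,(\Sigma^{-1}-I)Q .$$
Both $Q$ and $\Sigma$ have bounded operator norm. Finally, $aV_\perp^\top=V_\perp^\top-(I-a)P^\top PV_\perp^\top$. Therefore $\|\Sigma^{-1}-I\|\le C\|PV_\perp^\top\|$ pointwise, in either norm. ∎

### D.2 Independent copies

Write $a(z)^{-1}=\sum_jL_jz^j$. Bernstein's inequality and the maximum principle give $\|a'(z)\|_{\rm op}\le pK|z|^p$ for $|z|\ge1$. Hence $\|a(z)^{-1}\|_{\rm op}\le2K$ for $|z|\le\rho:=1+1/(6pK^2)$. Cauchy's estimate gives $\|L_j\|_{\rm op}\le2K\rho^{-j}$, and so
$$\omega:=\sum_{j>q}\|L_j\|_{\rm op}\le e^{-C_4\ell^2},$$
where $C_4$ can be made arbitrarily large through $C_3$.

Let $\tilde x_t=\sum_{j=0}^qL_j\xi_{t-j}$, and let $F$ be the statistic (4) computed from $\tilde x$. Each $F$ depends only on the noise inside its batch. It is therefore independent of the other copies and of the data in earlier batches. Its mean is $\tilde f=\tilde L\tilde L^*$, where $\tilde L=\sum_{j=0}^qL_jz^j$. We have $\|\tilde f-f\|_\infty\le C\omega$, so $\eta I\preceq\tilde f\preceq\eta^{-1}I$.

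Let $\tilde\Theta$ be $\hat\Theta$ with every $\hat f$ replaced by the corresponding $F$. Since $\mathbb E\|x_t-\tilde x_t\|^2\le d\omega^2$, we have
$$\mathbb E\|\hat f-F\|_\infty\le Cnd\,\omega,\qquad\mathbb E\|F\|_\infty\le Cnd.$$
There are $O(\ell^2)$ batches, and $\hat\Theta$ is a sum of $O(\ell^3)$ products of $O(\ell)$ factors. Apply Markov's inequality and replace the factors one at a time. With probability at least $0.99$,

$$\|\hat\Theta(V)-\tilde\Theta(V)\|_F\le e^{C\ell^2}\omega\le1/n\tag{7}$$

in every round and for every $V$. The matrix in step 1 also changes by at most $1/n$. The constant $C$ in (7) does not depend on $C_3$, which we now fix large enough.

Let $U$ be a trigonometric polynomial of degree $q$ with real matrix coefficients. Then $\langle U,F-\tilde f\rangle:=\int\operatorname{tr}U^*(F-\tilde f)$ is a centered quadratic form in the noise, with matrix $m^{-1}\mathcal L^\top\mathcal U\mathcal L$. Here $\mathcal L$ maps $\xi$ to $\tilde x$, so $\|\mathcal L\|_{\rm op}\le2K$. The matrix $\mathcal U$ is a direct sum of zero-padded sections of the block Toeplitz matrix of $U$. Thus $\|\mathcal U\|_F^2=m\|U\|_2^2$ and $\|\mathcal U\|_{\rm op}\le\|U\|_\infty$. By Hanson–Wright, with probability at least $1-2e^{-u}$,

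$$|\langle U,F-\tilde f\rangle|\le C\big(\|U\|_2\sqrt{u/m}+\|U\|_\infty u/m\big).\tag{8}$$

Also $\mathbb E|\langle U,F-\tilde f\rangle|^2\le\nu\|U\|_2^2$ with $\nu=C/m$. This variance bound extends to every complex $U\in L^2$: discard the coefficients beyond degree $q$, and separate real and imaginary parts. Put $\mu=(2q+1)\nu$. Applying the bound entry by entry gives, for deterministic matrix functions $X,X'$,

$$\mathbb E\Big\|\int X(F-\tilde f)X'\Big\|_F^2\le\nu\int\|X\|_F^2\|X'\|_F^2,\tag{9}$$

and, at each point of the circle,

$$\mathbb E\|X(F-\tilde f)X'\|_F^2\le\mu\|X\|_F^2\|X'\|_F^2 .\tag{10}$$

We have $\nu\le C\ell^2/n$ and $\mu\le Cp\ell^4/n$. The condition $n\ge Cpr\ell^4$ therefore gives $\mu s\le\eta^2$.

### D.3 Variance of one step

**Lemma D.3.** *For $i\le k$, let $X_i=\bar X_i+O_i(F_i-\tilde f)O_i'$ have size $d_{i-1}\times d_i$. Suppose the $F_i$ are independent copies, and that $\bar X_i,O_i,O_i'$ are deterministic with operator norm at most one. Then*
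$$\mathbb E\Big\|\int X_1\cdots X_k-\int\bar X_1\cdots\bar X_k\Big\|_F^2\le k\nu\,d_0d_k\prod_{i=1}^{k-1}(1+\mu d_i).$$

*Proof.* The difference is the sum over $i$ of the martingale differences
$$\int X_1\cdots X_{i-1}(X_i-\bar X_i)\bar X_{i+1}\cdots\bar X_k.$$
By (9), the $i$-th has second moment at most $\nu d_k\int\mathbb E\|X_1\cdots X_{i-1}\|_F^2$. By (10), pointwise,
$$\mathbb E\|X_1\cdots X_j\|_F^2\le(1+\mu d_j)\,\mathbb E\|X_1\cdots X_{j-1}\|_F^2.$$
The empty product has squared norm $d_0$. ∎

**Lemma D.4.** *For fixed $V$ with at most $s$ orthonormal rows, $\mathbb E\|\tilde\Theta(V)-\Theta(V)\|_F^2\le C\ell^6\varepsilon^2$.*

*Proof.* The mean of $\tilde\Theta(V)$ is formula (3) with $\tilde f$ in place of $f$ and a truncated Neumann series. Put $\varrho=1-\eta^2$. The bias is at most $C\sqrt d(\varrho^h+\omega)\le1/n$ in Frobenius norm, if $C_2$ is large enough.

The integrand of (3) is a linear combination of the following words, each followed by $V^\top$:
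$$fR,\quad f^2R,\quad fRf^2R;\qquad R,\quad Rf^2R,\quad Rf^3R,\quad Rf^2Rf^2R .$$
Insert the Neumann series and drop any leading isometry $V^\top$. Each resulting product has $j\ge0$ factors $I-\eta VFV^\top$, whose means have norm at most $\varrho$. It has at most four other factors, each of the form $F$, $VF$ or $FV^\top$. Divide the former by $\varrho$ and multiply the latter by $\eta$. Then Lemma D.3 applies with $d_k\le s$.

An interior dimension can exceed $s$ only between two adjacent letters $f$. The first three words have $d_0=d$ and at most one such position. The last four have $d_0\le s$ and at most two. Since $s(1+\mu d)\le2d$, in both cases the root mean square deviation of the product is at most
$$C\varrho^j(1+\mu s)^{j/2}\sqrt{(j+4)\,\nu sd\,(1+\mu d)} .$$
There are at most $7(j+1)^2$ products for each $j$, and $\varrho\sqrt{1+\mu s}\le\sqrt\varrho<1$. Minkowski's inequality bounds the total variance by $C\nu sd(1+\mu d)\le C\ell^6\varepsilon^2$. ∎

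### D.4 Initialization

**Lemma D.5.** *With probability at least $0.95$,*
$$\Big\|\int(F_1-I)^*(F_2-I)-W_0\Big\|_{\rm op}\le C\ell^4\varepsilon .$$

*Proof.* Up to an error $C\omega$, the difference equals
$$\int(F_1-I)^*(F_2-\tilde f)+\int(F_1-\tilde f)^*(\tilde f-I).$$
Let $X$ be a trigonometric polynomial of degree $q$ with real coefficients, independent of $F$. Apply (8) to $U=Xvw^\top$, with $v,w$ in a net and $u=Cd$. With probability at least $0.99$,

$$\Big\|\int X^*(F-\tilde f)\Big\|_{\rm op}\le C\Big\|\int X^*X\Big\|_{\rm op}^{1/2}\sqrt{\frac dm}+C\|X\|_\infty\frac dm .\tag{11}$$

With $X=\tilde f-I$, this bounds the second integral by $C\sqrt{d/m}$. For the first integral, we need two bounds on $F_1$.

At a fixed point of the circle, the real and imaginary parts of $v^\top(F_1-\tilde f)w$ have the form (8), with $\|U\|_2^2\le 2q+1$ and $\|U\|_\infty\le2q+1$. Discretize $v$, $w$ and the circle, and take $u=Cd\ell$. With probability at least $0.99$,
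$$\|F_1\|_\infty\le C(1+qd\ell/m).$$

Next, the coefficients of $F_1$, stacked vertically, form the matrix $m^{-1}\mathcal X^\top\mathcal X_0$. Here $\mathcal X$ has rows $(\tilde x_{t+k}^\top)_{|k|\le q}$ and $\mathcal X_0$ has rows $\tilde x_t^\top$, for $t\in\mathcal T$. Every row and every column of these matrices has covariance at most $4K^2I$. The matrix series bound gives $\mathbb E\|\mathcal X\|_{\rm op}^2\le C\ell(m+qd)$ and $\mathbb E\|\mathcal X_0\|_{\rm op}^2\le C\ell m$. Hence, with probability at least $0.99$,
$$\Big\|\int F_1^*F_1\Big\|_{\rm op}\le C\ell^2(1+qd/m).$$

Insert both bounds in (11) with $X=F_1-I$, and use $d/m+qd^2/m^2\le C\ell^6\varepsilon^2$. ∎

### D.5 Conclusion of the proof

The iterate $V_{i-1}$ is independent of the copies $F$ of round $i$. Combine Lemma D.4, Markov's inequality over the $H$ rounds, and (7). With probability at least $0.9$, the bounds of Section D.2 and Lemma D.5 hold, and
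$$\|\hat\Theta(V_{i-1})-\Theta(V_{i-1})\|_F\le\chi:=C\ell^4\varepsilon\quad\text{for all }i\le H.$$

Let $\epsilon_i=\|P(V_i)_\perp^\top\|_{\rm op}$ and $\phi_i=\|P(V_i)_\perp^\top\|_F$. Write $\hat\Theta(V_{i-1})=WV_{i-1}^\top+\Delta$. The first term has rank at most $r$, so the Eckart–Young theorem gives $\|(V_i)_\perp WV_{i-1}^\top\|\le2\|\Delta\|$ in either norm. If $\epsilon_{i-1}\le1/2$, then $\sigma_r(PWV_{i-1}^\top)\ge1/(2K)$. By Lemma D.2, there is a constant $C_0\ge1$, independent of $C_1$, such that
$$\epsilon_i\le C_0(\epsilon_{i-1}^2+\chi),\qquad \phi_i\le C_0(\epsilon_{i-1}\phi_{i-1}+\chi).$$

For a unit vector $u$ orthogonal to the rows of $V_0$, Lemmas D.1 and D.5 and Weyl's inequality give
$$K^{-3}\|Pu\|^2\le u^\top W_0u\le\lambda_{s+1}(W_0)+C\ell^4\varepsilon\le2rK^4/s+C\ell^4\varepsilon .$$
If $s=d$, there is no such vector and $\epsilon_0=0$. For $C_1$ large and $\ell^4\varepsilon$ small, we thus have $\epsilon_0\le1/(2C_0)$ and $\chi\le1/(4C_0^2)$.

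By induction, $\epsilon_i\le1/(2C_0)$ and $\phi_i\le\phi_{i-1}/2+C_0\chi$. Therefore $\phi_H\le\sqrt r/n+2C_0\chi\le C\ell^4\varepsilon$. ∎

## E Proof of Theorem 4.3

**The systems.** Split $x_t=(w_t,y_t)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d_1=\lfloor d/2\rfloor$. Let $P$ read only $w$, and let the $B_k$ write only to $y$. Then $w$ is white noise, and $y_t$ equals $\sum_kB_kPw_{t-k}$ plus independent noise.

Give the $B_k\in\mathbb R^{d_2\times r}$ independent $\mathcal N(0,\beta)$ entries, with $\beta=2\lambda/(pd_2)$. Let $\mathcal G$ be the event
$$\lambda I\preceq\sum_kB_k^\top B_k\preceq3\lambda I,\qquad\Big\|\sum_kB_kz^k\Big\|_\infty\le\frac12 .$$
On $\mathcal G$, the system belongs to $\mathcal H_\lambda$.

We claim that $\mathbb P(\mathcal G^c)\le e^{-cd}$. The first condition is the standard singular value bound for a $pd_2\times r$ Gaussian matrix. For the second, fix $z$. The real and imaginary parts of $\sum_kB_kz^k$ each have i.i.d. Gaussian entries of variance at most $2\lambda/d_2$. Each has norm at most $3\sqrt{2\lambda}$ outside probability $e^{-d_2/2}$. A grid of $O(p)$ points proves the claim, for $\lambda_0$ small and $d\ge C(r+\ln p)$.

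**The packing.** There are at least $e^{crd}$ matrices $G_j\in\mathbb R^{r\times(d_1-r)}$ with orthonormal rows and $\|G_j-G_{j'}\|_F^2\ge r$. This follows from concentration of Haar measure: two independent uniform such matrices have inner product above $r/2$ with probability at most $e^{-c'rd}$. As in Vu and Lei (2013), set $P_j=(\sqrt{1-\theta^2}\,I_r,\ \theta G_j)$ for $0<\theta\le1/2$. For $j\ne j'$, the matrix $\Xi=P_j^\top P_j-P_{j'}^\top P_{j'}$ satisfies
$$\theta^2r\le\|\Xi\|_F^2\le16\theta^2r,\qquad\operatorname{tr}\Xi=0.$$

Recall that ${\rm dist}(V)^2=\frac12\|V^\top V-P^\top P\|_F^2$. Suppose the pairwise Kullback–Leibler divergences of the data are at most $c''rd$, for a small constant $c''$. Then Fano's inequality shows that, for uniform $j$, every estimator has ${\rm dist}(\hat P)^2\ge\theta^2r/8$ with probability at least $3/4$.

**Proof of (i).** Let $Z_j\in\mathbb R^{n\times pr}$ collect the lags of $P_jw$ at all times $1\le t\le T$. Integrate out the heads. Given $w$, the $d_2$ coordinate series of $y$ are independent with law $\mathcal N(0,I+\beta Z_jZ_j^\top)$.

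For covariances $\Sigma,\Sigma'\succeq I$, the symmetrized divergence of the centered Gaussians is
$$\tfrac12\operatorname{tr}\big[\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\big]\le\tfrac12\|\Sigma-\Sigma'\|_F^2 .$$
An entry of $Z_jZ_j^\top-Z_{j'}Z_{j'}^\top$ has the form $\sum_kw_{t-k}^\top\Xi w_{t'-k}$, where $t$ and $t'$ may belong to different trajectories. Its terms are centered, including when $t=t'$, because $\operatorname{tr}\Xi=0$. They are uncorrelated, and each has variance at most $2\|\Xi\|_F^2$. The two mixtures therefore satisfy
$${\rm KL}\le d_2\beta^2n^2p\|\Xi\|_F^2\le C\,\frac{\lambda^2n^2\theta^2r}{pd}.$$
Choose $\theta^2=c\min\{1,pd^2/(n\lambda)^2\}$. Since $\mathbb P(\mathcal G^c)\le1/4$, some system in $\mathcal H_\lambda$ has squared error at least $\theta^2r/8$ with probability at least $1/2$.

For the other term, let $B_1$ be $\sqrt\lambda$ times a fixed isometry, and let the other heads vanish. Then ${\rm KL}\le\frac12n\lambda\|P_j-P_{j'}\|_F^2\le2n\lambda\theta^2r$. Choose $\theta^2=c\min\{1,d/(n\lambda)\}$. The larger of the two bounds gives (i).

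**Proof of (ii).** Fix $P$, with lag matrix $Z$, and keep the Gaussian prior. Each of the $d_2$ output rows has posterior covariance $(\beta^{-1}I+Z^\top Z)^{-1}$. Since $\mathbb E\operatorname{tr}Z^\top Z\le npr$, Jensen's inequality bounds the Bayes risk below by
$$\frac{d_2pr\beta}{1+n\beta}\ge2\lambda r\Big(1-\frac n{pd}\Big).$$

Suppose an estimator has worst-case ratio $\vartheta$ on $\mathcal H_\lambda$. Project it onto the Frobenius ball of radius $\sqrt{3\lambda r}$, which does not increase its error on $\mathcal G$. The event $\mathcal G$ contributes at most $2\lambda r\vartheta$ to its Bayes risk. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $C\lambda re^{-cd/2}$. Comparing the two bounds and decreasing $c$ proves (ii). ∎

## F Proof of Proposition 4.1

We use the notation of Appendix C with $V=v^\top$, $\tau=1$ and $\delta=1/d$. All asymptotic statements hold with probability tending to one.

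Relative to the zero system, a head $G$ lowers the square loss by
$$2\langle G,Z_V^\top Y\rangle-\|Z_VG\|_F^2.$$
Feasibility implies $\|G\|_F\le1$ and $\|Z_VG\|_F^2\le\sum_t(v^\top x_t)^2$.

**Upper bound for every direction.** We claim that, uniformly over unit vectors $v$,

$$\|Z_V^\top Y\|_F^2=(1+v_2^2+o(1))\,npd.\tag{12}$$

The left side is a quadratic form in $v$. By discretization, it suffices to prove (12) for fixed $v$ with failure probability $O(e^{-3d})$, apart from events that do not depend on $v$.

Since ${\rm Var}(v^\top x_t)=1+v_2^2$ for $t\ge2$, and $n\gg d$, Hanson–Wright gives $\|Z_V\|_F^2=(1+v_2^2+o(1))np$ and $\sum_t(v^\top x_t)^2=O(n)$. The norm $\|Z_V\|_{\rm op}$ is $2\sqrt p$-Lipschitz in the noise. The matrix series bound and Gaussian concentration then give $\|Z_V\|_{\rm op}^2=O(n\ln n+pd)=O(d^2)$. We bound the three parts of $Z_V^\top Y$ in turn.

- By independence and Hanson–Wright, $\|Z_V^\top E_2\|_F^2=(1+o(1))\,d\|Z_V\|_F^2$.
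- By (6), $\|Z_V^\top E_1\|_F^2\le(\|Z_V\|_{\rm op}^2+1)\,b=O(d^3\ln d)$.
- By Parseval, $\|Z_V^\top S\|_F^2\le\big\|\sum_{t=p+1}^T(\xi_{t-1})_1z^t\big\|_\infty^2\sum_t(v^\top x_t)^2=O(n^2\ln n)$. The supremum does not depend on $v$ and is bounded by discretization.

The last two quantities are $o(npd)$, which proves (12). Hence direction $v$ lowers the loss by at most $2\sqrt{(1+v_2^2+o(1))npd}$.

**A feasible head for $v=e_2$.** Put $G_0=Z_V^\top E_2U_\perp$. Here $YU_\perp^\top=E_2$, so
$$\langle G_0,Z_V^\top Y\rangle=\|G_0\|_F^2=(2+o(1))npd.$$
The block Toeplitz matrix of this system has norm at most $\sup_{|z|=1}\|\psi(z)^\top G_0\|$, where $\psi(z)=(z,\dots,z^p)^\top$.

For fixed $z$, the quantity $\|Z_V\psi(z)\|^2$ is a nonnegative quadratic form in the noise, with mean at most $2np$ and operator norm $O(p^2)$. Apply Hanson–Wright with $u=3\ln d$, first to this form and then conditionally to $E_2$. This gives
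$$\|\psi(z)^\top G_0\|^2\le(1+o(1))\,d\,\|Z_V\psi(z)\|^2\le(2+o(1))npd .$$
A grid of $p^2$ points makes the bound uniform in $z$.

Thus $G_0/\sqrt{(2+o(1))npd}$ is feasible. It lowers the loss by at least $(2\sqrt2-o(1))\sqrt{npd}-O(n)$, and $n=o(\sqrt{npd})$. Comparing with the upper bound forces $\hat v_2^2\to1$. ∎
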